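# Minimax Synthetic IV: Optimal Rates for Sparse Nonlinear Causal Relationships with Estimated Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a sparse nonlinear causal relationship can be learned when the only instruments are constructed from a factor model for the treatments. Suppose that there are $q$ latent factors and $s$ active treatments whose loadings have full rank, and that the response has Hölder smoothness $\gamma$ and source exponent $\beta$. Up to logarithmic factors, we show that the minimax squared $L_2$ error is

$$n^{-1/\{1+1/\beta+d/(2\gamma)\}},\qquad d=\begin{cases}0,&s\le q,\\ \max(s-q,2),&s>q.\end{cases}$$

This holds for $\beta\le1$ over a nonparametric class of treatment laws, and for every $\beta>0$ with Gaussian treatments. The rate is polynomially faster than the guarantee for Sparse Neural SIV. It is attained by a polynomial-time estimator that recovers the active treatments, knows neither $s$ nor $\beta$, and needs no curvature condition. Estimating the instruments changes the exponent exactly when $s=q+1$, and we determine how many unlabeled observations remove this loss.

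## 1 Introduction

Observational studies often record many treatments that share unmeasured causes with the outcome. Nonparametric instrumental variable (NPIV) methods can recover the causal response in such studies if instruments are available (Newey & Powell, 2003). When the treatments follow a factor model, Tang et al. (2026) obtain synthetic instruments (SIVs) by projecting the factors out.

The closest work to ours is Sparse Neural SIV (Anonymous, 2026), which extends this construction to sparse nonlinear responses. Its main estimation result, Theorem 2, bounds the error of a global neural minimizer. It assumes a known sparsity level, restricted curvature across supports, an accurate conditional sampler, approximate validity of the estimated instrument, and Lipschitz dependence of the conditional operator on the loading space. Whether its rate is optimal is not addressed.

More is known when the instrument and the active treatments are given. Li et al. (2024) and Bennett et al. (2023) derive rates under source conditions, and Tan & Syrgkanis (2026) match them without knowing the source exponent. Meunier et al. (2024) prove minimax optimality of kernel IV regression. Hall & Horowitz (2005) handle exogenous covariates by solving one inverse problem for each covariate value. For that setting, Shen et al. (2025) give upper and lower bounds that do not match in general.

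Synthetic instruments add a difficulty. If $s>q$, some combinations of the active treatments are themselves instruments. These combinations are unknown, and an arbitrarily small error in the loading space changes the conditional operator by a fixed amount. The Lipschitz assumption above then fails for any dense sieve. Related effects arise in regression with generated covariates (Mammen et al., 2012), but here they are also amplified by an inverse problem.

We control the loading error through the total variation of the test functions. Our test functions are piecewise rational, which bounds their variation even where they change rapidly. A lower bound shows that the resulting error term cannot be avoided.

We make three contributions.

1. **Geometry.** We identify the dimension that governs the problem. We also show that plurality implies restricted curvature, and that the operator is discontinuous in the loadings when $s>q$.
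2. **Estimation.** We construct an adaptive estimator with a faster rate and data-based support recovery. It requires none of the five assumptions listed above.
3. **Optimality.** We prove matching lower bounds in both the labeled and the total sample size.

## 2 Problem Setup and Preliminaries

### 2.1 Structural causal model and factor model

We use the model of Anonymous (2026):

$$X=\Lambda U+\epsilon,\qquad Y=h_0(X)+u_0,\qquad E(u_0\mid\epsilon)=0.\tag{1}$$

Here $X\in\mathbb R^p$, the factor $U\in\mathbb R^q$ is centered with identity covariance, $U\perp\epsilon$, and $\operatorname{Cov}(\epsilon)$ is diagonal. The dimensions $q\ge1$ and $p\ge2q+1$ are fixed and known. The response $h_0$ has unknown support $S_0$, of size $s<p-q$. We observe $N$ independent treatment vectors, of which $n\le N$ come with outcomes. The usual case is $N=n$.

### 2.2 Conditional moments and regularity

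Let $P_\perp$ be the orthogonal projector onto $\ker\Lambda^\top$. The synthetic instrument is $Z=P_\perp X=P_\perp\epsilon$. With $Th=E\{h(X)\mid Z\}$, model (1) gives $Th_0=E(Y\mid Z)$. Write $\|\cdot\|_2$ for the population $L_2$ norm and $T_0$ for the restriction of $T$ to $L_2(P_{X_{S_0}})$. We take $Y$ to be bounded by $R$, $h_0$ to have $\gamma$-Hölder norm at most $R$, and

$$h_0=(T_0^*T_0)^{\beta/2}w_0.\tag{2}$$

The constants $R$ and $\gamma$ are known, and $\beta$ is unknown.

Put $L=(\log n)^2$. Appendix A defines a class $\mathcal P_n$ of laws whose remaining regularity constants may deteriorate like $L$. Its treatment laws are Gaussian location–scale mixtures with an unknown light-tailed mixing distribution. They include arbitrary sub-exponential $U$ and $\epsilon$, provided that $\epsilon$ has an independent nondegenerate Gaussian summand. They also include both treatment laws simulated by Anonymous (2026). The subclass with Gaussian $X$ is $\mathcal P_n^G$.

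## 3 Identification and Factor Geometry

### 3.1 From plurality to separation

Let $\mathcal L_S$ consist of the functions of $x_S$ that are bounded by $R$ and are $(\gamma\wedge1)$-Hölder with constant $R$. Let $\mathcal V$ consist of the 1-Lipschitz functions on $\mathbb R^p$ bounded by one. We measure the misfit of a candidate support by

$$\Delta(S)=\inf_{h\in\mathcal L_S}\ \sup_{v\in\mathcal V}E[\{Y-h(X)\}v(Z)].\tag{3}$$

Thus $\Delta(S_0)=0$. The plurality condition of Anonymous (2026) concerns sets of $p-q$ coordinates. Each such set supports at most one solution of $Th=Th_0$, and no solution other than $h_0$ is supported by more than $q$ of them.

**Proposition 1 (Separation and curvature).** *Fix a law for which $S_0$ is the unique minimal support and plurality holds.*

*(i) $\Delta(S)>0$ for every $S\ne S_0$ with $|S|\le s$.*

*(ii) Let $h_\alpha$ minimize $Q_\alpha(h)=\|T(h-h_0)\|_2^2+\alpha\|h\|_2^2$ over $L_2(P_{X_{S_0}})$, and fix $M$. For all small $\alpha$, every $h$ with $|h|\le M$ that depends on at most $s$ coordinates satisfies*
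$$Q_\alpha(h)-Q_\alpha(h_\alpha)\ge\alpha\|h-h_\alpha\|_2^2.$$

Part (i) is the only identification property that we use across supports. Part (ii) shows that plurality can replace the curvature assumption in the earlier Theorem 2, with no further restriction on the treatment law.

### 3.2 Exogenous directions among the active treatments

Let $\mathcal E=\mathbb R^{S_0}\cap\ker\Lambda^\top$, where $\mathbb R^{S_0}$ denotes the vectors supported on $S_0$. Its dimension is

$$m=s-\operatorname{rank}(\Lambda_{S_0}),$$

which equals $(s-q)_+$ for generic loadings. Choose orthonormal bases $A_1$ of $\mathcal E$, $A_2$ of $\mathbb R^{S_0}\ominus\mathcal E$, and $A_3$ of $\ker\Lambda^\top\ominus\mathcal E$. Set

$$A=(A_1,A_2,A_3),\qquad \Xi=(\Xi_1,\Xi_2,\Xi_3)=A^\top X.$$

Then $\Xi_{12}=(\Xi_1,\Xi_2)$ represents $X_{S_0}$ and $\Xi_{13}$ represents $Z$. The block $\Xi_1\in\mathbb R^m$ is both treatment and instrument. An empty block is treated as a point of unit mass.

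**A four-treatment example.** Take $X_j=U+\epsilon_j$ for $j\le4$ and $S_0=\{1,2\}$, as in Anonymous (2026). Then $m=1$ and $\Xi_1=(X_1-X_2)/\sqrt2$. The true instrument determines every function of $X_1-X_2$. A slightly rotated instrument loses the rapidly oscillating ones.

**Proposition 2 (Operator discontinuity).** *Suppose that $X$ has a density. Let $e\in\mathcal E$ be a unit vector and $g_t(x)=\cos(te^\top x)$. For every full-column-rank matrix $C$ with $e\notin\operatorname{col}(C)$,*

$$\lim_{t\to\infty}\frac{\|E\{g_t(X)\mid C^\top X\}-Tg_t\|_2}{\|g_t\|_2}=1.$$

Such matrices exist arbitrarily close to a basis of $\ker\Lambda^\top$. Condition (11) of Anonymous (2026) therefore fails whenever $s>q$ and the sieve eventually approximates a nonzero multiple of each $g_t$.

## 4 Minimax Synthetic-IV Method

Split the labeled data into five equal parts, and add the unlabeled treatments to the first. Write $\mathbb P_j$ for the average over part $j$.

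### 4.1 Loading space and support selection

Let $\widehat\Sigma$ be the sample covariance in part 1. For each $j$, choose disjoint $q$-sets $I,I'$ that exclude $j$ and maximize $\sigma_{\min}(\widehat\Sigma_{II'})$. Following the identification argument of Anderson & Rubin (1956), replace $\widehat\Sigma_{jj}$ by $\widehat\Sigma_{jI'}\widehat\Sigma_{II'}^{-1}\widehat\Sigma_{Ij}$. Let $\widehat B$ contain the leading $q$ eigenvectors of the result, and put $\widehat P_\perp=I-\widehat B\widehat B^\top$.

Define $\widehat\Delta$ by using $\mathbb P_2$ and $\widehat P_\perp X$ in (3). As in Pfister & Peters (2022), we select a smallest set that passes a moment test. Specifically, $\widehat S$ is a smallest set with $\widehat\Delta(\widehat S)\le1/(2L)$.

Next, set to zero the singular values of the block $\widehat B_{\widehat S}$ that are below $n^{-1/4}$. Apply Section 3.2 to the resulting loading matrix and $\widehat S$. This gives $\widehat m$, $\widehat A$ and $\widehat\Xi=\widehat A^\top X$. If $\widehat m=0$, use coordinate vectors for $\widehat A_2$.

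### 4.2 Fitting the conditional operator

Let $\mathcal C=\mathcal C_1\times\mathcal C_2\times\mathcal C_3$ be a product of centered cubes with half-widths $r_1=\lceil L^2\rceil$, $r_2$ and $r_2$. Divide it into cells of side $1/J_0$. The integers $r_2$ and $J_0$ are rounded powers of $L$, specified in Appendix B. Piecewise polynomials have degree at most $k=\lceil L\rceil$ in each coordinate.

From part 3, estimate the densities of $\widehat\Xi$, $\widehat\Xi_{12}$ and $\widehat\Xi_{13}$ by $\widehat f$, $\widehat f_{12}$ and $\widehat f_{13}$.

- For $\mathcal P_n$, use the positive parts of the piecewise-polynomial projection estimators, and set $\lambda=1/n$.
- For $\mathcal P_n^G$, use fitted Gaussian densities, and set $\lambda=0$.

For $\alpha\in[1/n,1]$, put

$$\widehat a=(\widehat f_{12}+\lambda/\alpha)^{1/2},\qquad\widehat b=(\widehat f_{13}+\lambda)^{1/2}.$$

Let $\widetilde\kappa$ interpolate $\widehat f/(\widehat a\widehat b)$ at the tensor Chebyshev nodes of each cell, with $\widetilde\kappa=0$ outside $\mathcal C$. It defines an operator between Lebesgue $L_2$ spaces:

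$$(\widehat Kg)(\xi_1,\xi_3)=\int\widetilde\kappa(\xi)\,g(\xi_1,\xi_2)\,d\xi_2.\tag{4}$$

### 4.3 Structural estimator and selection of $\alpha$

We invert (4) by iterated Tikhonov regularization (Engl et al., 1996):

$$\widehat M=\sum_{j=1}^k\alpha^{j-1}(\widehat K^*\widehat K+\alpha)^{-j}\widehat K^*.$$

Refine the cells to side $1/(JJ_0)$ in the $\xi_1$ directions only. Let $\mathcal W_J$ be the resulting space of piecewise polynomials on $\mathcal C_{12}=\mathcal C_1\times\mathcal C_2$. Summing over an orthonormal basis of $\mathcal W_J$, define

$$\widehat g=\sum_\phi\phi\;\mathbb P_4\!\left[Y\,\frac{\widehat M^*\phi}{\widehat b}(\widehat\Xi_{13})\right].\tag{5}$$

The estimate $\widehat h_\alpha(X)$ is $(\widehat g/\widehat a)(\widehat\Xi_{12})$ clipped to $[-R,R]$. It is zero when $\widehat\Xi_{12}\notin\mathcal C_{12}$. If $\widehat m\ge1$, choose the integer $J$ to attain

$$e_\alpha=\min_{J\ge1}\left\{J^{-\gamma}+\alpha^{-1/2}\left(\frac{J^{\widehat m}}n+\frac{J^2}N\right)^{1/2}\right\}.$$

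If $\widehat m=0$, take $J=1$ and $e_\alpha=(n\alpha)^{-1/2}$.

**Algorithm 1 (Minimax SIV).**

1. Compute $\widehat B$, $\widehat S$ and $\widehat A$ from parts 1 and 2.
2. Fit the three densities on part 3.
3. Compute $\widehat h_\alpha$ from part 4 for every $\alpha=2^{-j}\in[1/n,1]$.
4. Return $\widehat h=\widehat h_{\widehat\alpha}$, where $\widehat\alpha$ is the largest grid point $\alpha$ such that $\{\mathbb P_5(\widehat h_\alpha-\widehat h_{\alpha'})^2\}^{1/2}\le L^{C_0}e_{\alpha'}$ for all grid points $\alpha'\le\alpha$.

The last step is the rule of Lepskii (1990), with $C_0$ large and depending only on $p$ and $\gamma$. Each $\widehat\Delta(S)$ is the value of a linear program in the function values at the sample points. The other steps are linear algebra, so the running time is polynomial for fixed $p$.

### 4.4 Statistical guarantee

For $\nu>0$, define

$$\theta(d)=\left(1+\frac1\nu+\frac d{2\gamma}\right)^{-1},\qquad\varepsilon_{n,N}^2=n^{-\theta(m)}+\mathbf 1\{m=1\}\,N^{-\theta(2)}.$$

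**Theorem 1 (Adaptive estimation and support recovery).** *Let $\nu=\min(\beta,1)$ for the class $\mathcal P_n$ and $\nu=\beta$ for the class $\mathcal P_n^G$. There is a constant $C=C(p,\gamma)$ such that*

$$\Pr\left\{\widehat S=S_0\ \text{ and }\ \|\widehat h-h_0\|_2^2\le(\log n)^C\,\varepsilon_{n,N}^2\right\}\longrightarrow1,$$

*uniformly over the class and over $N\ge n$.*

The confounded directions affect the exponent only through $\beta$, because their singular values decay very quickly. The $m$ exogenous directions contribute the variance $J^m/(n\alpha)$. Loading error contributes the squared bias $J^2/(N\alpha)$, which can dominate only when $m=1$.

## 5 Optimality and Comparison

**Theorem 2 (Minimax lower bound).** *Fix $1\le s<p-q$ and $\beta,\gamma,R>0$. Put $m=(s-q)_+$ and $\nu=\beta$. There is $c>0$ such that, for all large $n$ and all $N\ge n$,*

$$\inf_{\widetilde h}\sup_P\ \Pr\nolimits_P\left\{\|\widetilde h-h_0\|_2^2\ge c\,\varepsilon_{n,N}^2\right\}\ge c.$$

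*The supremum is over laws in $\mathcal P_n^G$ with $S_0=\{1,\dots,s\}$ and $\operatorname{rank}(\Lambda_{S_0})=\min(s,q)$.*

Theorem 1 is therefore optimal up to logarithms over $\mathcal P_n$ for $\beta\le1$, and over $\mathcal P_n^G$ for all $\beta$. When $s=q+1$ and $N=n$, estimating the instruments costs one dimension, even though the loading space is estimated at the root-$n$ rate. This cost disappears once $N$ reaches $n^{\theta(1)/\theta(2)}$.

Table 1 compares exponents for $\beta\le1$, the range in which Anonymous (2026) states an explicit rate. The middle row evaluates the bound $\delta_n^{2\beta/(1+\beta)}$ of Bennett et al. (2023) at the Hölder critical radius $\delta_n^2=n^{-2\gamma/(2\gamma+s)}$. It grants that method the true support, the true instrument and its closedness assumption.

**Table 1.** Exponent $\theta$ in the squared error $n^{-\theta}$, for $N=n$. Numerical columns use $\beta=1$ and $\gamma=2$. The dimension $d$ is $m$, except that $d=2$ when $m=1$.

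| Result | $1/\theta$ | $(q,s)=(2,2)$ | $(1,2)$ | $(1,3)$ |
|---|---|---|---|---|
| Sparse Neural SIV, Corollary 2 | $1+\frac2\beta+\frac s{2\gamma}(1+\frac1\beta)$ | $1/4$ | $1/4$ | $2/9$ |
| General NPIV bound | $1+\frac1\beta+\frac s{2\gamma}(1+\frac1\beta)$ | $1/3$ | $1/3$ | $2/7$ |
| Theorems 1 and 2 | $1+\frac1\beta+\frac d{2\gamma}$ | $1/2$ | $2/5$ | $2/5$ |

The improvement is strict whenever $\Lambda_{S_0}\ne0$, since then $d\le s$.

## 6 Conclusion

Over the classes studied here, the cost of learning a sparse response from synthetic instruments is set by the source exponent, the smoothness, and the number of exogenous directions among the active treatments. Unknown support and unknown $\beta$ cost at most logarithmic factors.

The results have limits. Our condition on the treatment law is not implied by the abstract conditions of the earlier theorem, and the faster rate concerns a new estimator. The logarithmic factors are large and depend on $p$. Optimality is over a class, so a particular design may allow a faster rate. The optimal rate for $\beta>1$ with a nonparametric treatment law remains open.

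## AI Use Statement

This paper, including its proofs, was written by an AI system.

## Reproducibility Statement

The paper reports no experiments. Appendix A states the conditions, and Appendices A–D prove all results.

## A Formal Conditions and Identification Proofs

### A.1 The class of laws

We use $|\cdot|$ for Euclidean norms, and $\|\cdot\|$ for operator norms and Lebesgue $L_2$ norms. The $\gamma$-Hölder norm is the maximum of the sup norms of the derivatives of order below $\gamma$ and the $(\gamma-\lceil\gamma\rceil+1)$-Hölder constant of the highest one. Derivatives are normed as multilinear maps, so this norm is rotation invariant.

The class $\mathcal P_n$ consists of the laws (1) that satisfy the following assumptions.

**Assumption 1 (Loadings).** $E|X|^4\le L$. For each $j$, there are disjoint $q$-sets $I,I'$ excluding $j$ with $\sigma_{\min}(\Lambda_I)\wedge\sigma_{\min}(\Lambda_{I'})\ge1/L$. The nonzero singular values of $\Lambda_{S_0}$ are at least $1/L$.

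**Assumption 2 (Treatment law).** For some latent variable $\Theta$, we have $X\mid\Theta\sim N(\mu_\Theta,\Sigma_\Theta)$ with $\Sigma_\Theta\succeq I/L$. The event $\Omega=\{|\mu_\Theta|+\|\Sigma_\Theta\|\le L\}$ satisfies $\Pr(\Omega^c)\le n^{-4}$.

**Assumption 3 (Response).** $|Y|\le R$, the $\gamma$-Hölder norm of $h_0$ is at most $R$, and (2) holds with $\|w_0\|_2\le L$.

**Assumption 4 (Separation).** $\Delta(S)\ge1/L$ for all $S\ne S_0$ with $|S|\le s$.

In $\mathcal P_n^G$, the variable $\Theta$ is constant.

For a fixed law and large $n$, Assumption 1 reduces to finite fourth moments and the Anderson–Rubin row-deletion condition. Assumption 4 then follows from plurality, by Proposition 1. Assumption 2 holds for finite mixtures of nondegenerate Gaussians. It also holds when $X$ is the sum of a sub-exponential vector and an independent nondegenerate Gaussian vector.

### A.2 Proof of Proposition 1

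Let $S\ne S_0$ and $|S|\le s$. A solution supported on $S$ is supported on each of the $\binom{p-|S|}{q}\ge q+1$ supersets of size $p-q$. By plurality it equals $h_0$, which forces $S\supseteq S_0$. This is impossible, so $S$ supports no solution.

For (i), suppose that $\Delta(S)=0$. By Arzelà–Ascoli, a minimizing sequence has a locally uniform subsequential limit $h\in\mathcal L_S$. Dominated convergence gives $E[\{Y-h(X)\}v(Z)]=0$ for all $v\in\mathcal V$. Hence $Th=Th_0$, a contradiction.

For (ii), first let $h$ be supported on $S_0$. The normal equations give

$$Q_\alpha(h)-Q_\alpha(h_\alpha)=\|T(h-h_\alpha)\|_2^2+\alpha\|h-h_\alpha\|_2^2.$$

For every other support $S$, the ball of radius $M$ in $L_2(P_{X_S})$ is weakly compact and contains no solution. Hence $\|T(h-h_0)\|_2^2\ge c>0$ on these finitely many balls. Also $Q_\alpha(h_\alpha)\le\alpha\|h_0\|_2^2$, so $\|h_\alpha\|_2\le\|h_0\|_2$. The claim follows once $\alpha\{\|h_0\|_2^2+(M+\|h_0\|_2)^2\}\le c$. ∎

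### A.3 Proof of Proposition 2

Since $e^\top X=e^\top Z$, we have $Tg_t=g_t$. The vector $(e^\top X,C^\top X)$ has a density. The Riemann–Lebesgue lemma and dominated convergence give $\|E\{g_t(X)\mid C^\top X\}\|_2\to0$ and $\|g_t\|_2^2\to1/2$. ∎

## B Nuisance Estimation

In Appendices B and C, $x\lesssim y$ means $x\le L^Cy$ for all $n\ge n_0$. The exponent $C$ depends only on $p$ and $\gamma$, while $n_0$ may also depend on $\beta$ and $R$. "With high probability" means with probability tending to one uniformly over the class. Assumption 2 implies

$$\Pr(|X|>L^2)\le2n^{-4}.\tag{6}$$

### B.1 Coordinates and support

**Lemma 1.** *We have $\sigma_{\min}(A)\gtrsim1$. With high probability, $\|\widehat P_\perp-P_\perp\|\lesssim N^{-1/2}$. On the same event, if $\widehat S=S_0$, then $\widehat m=m$ and the true bases can be chosen so that $\|\widehat A-A\|\lesssim N^{-1/2}$.*

*Proof.* Let $\Sigma=\operatorname{Cov}(X)$. By Chebyshev's inequality, $\|\widehat\Sigma-\Sigma\|\lesssim N^{-1/2}$ with high probability. For disjoint sets, $\Sigma_{II'}=\Lambda_I\Lambda_{I'}^\top$. The selected sets therefore satisfy $\sigma_{\min}(\Sigma_{II'})\ge1/(2L^2)$, and

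$$\Sigma_{jI'}\Sigma_{II'}^{-1}\Sigma_{Ij}=(\Lambda\Lambda^\top)_{jj}.$$

Thus the modified covariance estimates $\Lambda\Lambda^\top$ with error $\lesssim N^{-1/2}$. The eigengap is at least $L^{-2}$. By the Davis–Kahan theorem, $\|\widehat B-B\|\lesssim N^{-1/2}$ for some orthonormal basis $B$ of $\operatorname{col}(\Lambda)$.

Since $\|\Lambda\|\lesssim1$, the nonzero singular values of $B_{S_0}$ are $\gtrsim1$. By Weyl's inequality, thresholding recovers the rank of $B_{S_0}$ and moves $\widehat B$ by $\lesssim N^{-1/2}$.

For matrices of equal rank, the projectors onto their kernels differ by at most their distance divided by the smallest nonzero singular value (Stewart & Sun, 1990). Apply this to $B^\top$ and $B_{S_0}^\top$. The projectors onto the three subspaces defining $A$ are then estimated with error $\lesssim N^{-1/2}$. Projecting each estimated basis onto the true subspace and orthonormalizing gives the required $A$.

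Finally, let $x=A_1c_1+A_2c_2+A_3c_3$. Then $|x|\ge|B^\top A_2c_2|\gtrsim|c_2|$ and $|(c_1,c_3)|\le|x|+|c_2|$. Hence $\sigma_{\min}(A)\gtrsim1$. ∎

**Lemma 2.** *With high probability, $\widehat S=S_0$.*

*Proof.* By (6), we may restrict to $|X|\le L^2$. Replacing $\widehat P_\perp$ by $P_\perp$ then changes $\widehat\Delta$ by $\lesssim N^{-1/2}$.

On this ball, $\mathcal L_S$ and $\mathcal V$ have uniform $t$-nets of log-cardinality $\lesssim t^{-p/(\gamma\wedge1)}$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). Hoeffding's inequality on these nets gives, with high probability,

$$\max_S|\widehat\Delta(S)-\Delta(S)|\lesssim t+\{t^{-p/(\gamma\wedge1)}/n\}^{1/2}.$$

For $t=n^{-c}$ with $c$ small, the error is $o(1/L)$. The result follows from $\Delta(S_0)=0$ and Assumption 4. ∎

From now on, we condition on parts 1 and 2 and on these events. Thus $A$ and $\widehat A$ are fixed.

### B.2 Regularity of the treatment law

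Let $f$ and $f^t$ be the densities of the measures $\Pr(\Xi\in\cdot\,,\Omega)$ and $\Pr(\Xi\in\cdot\,,\Omega^c)$. Subscripts denote marginals. More generally, for a matrix $A'$ with singular values between $L^{-C}$ and $L^C$, let $\pi_{A'}$ be the density of $\Pr(A'^\top X\in\cdot\,,\Omega)$.

With probability at least $1-n^{-3}$, the event $\Omega$ holds for every labeled observation. We may therefore insert $\mathbf 1_\Omega$ into the averages over parts 3 and 4.

**Lemma 3.** *The following statements hold. In (b)–(d), $\xi$ ranges over a real ball of radius $\lesssim1$.*

*(a) $f\lesssim f_{12}\wedge f_{13}$ and $f^t\lesssim f^t_{13}$. All marginals of $f$ are $\lesssim1$, and those of $f^t$ are $\lesssim n^{-4}$.*

*(b) The density $\pi_{A'}$ is entire. For some $\rho\gtrsim1$ and all complex $\zeta$ with $|\zeta|_\infty\le\rho$, we have $|\pi_{A'}(\xi+\zeta)-\pi_{A'}(\xi)|\le\pi_{A'}(\xi)/2$.*

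*(c) If $\|A''-A'\|\lesssim n^{-1/2}$, then $|\pi_{A''}(\xi)/\pi_{A'}(\xi)-1|\lesssim n^{-1/2}$.*

*(d) $E(|X|\mid A'^\top X=\xi,\Omega)\lesssim1$.*

*(e) There is an integer $r_2$ with $r_1\le r_2\lesssim1$ such that, for all $\xi_1\in\mathcal C_1$,*

$$\int_{(\mathcal C_2\times\mathcal C_3)^c}\frac{f^2}{f_{12}f_{13}}\,d\xi_2\,d\xi_3\le n^{-4}.$$

*Proof.* First consider one Gaussian component, with density $\varphi$. Its marginal and conditional covariances have eigenvalues $\gtrsim1$, so the corresponding densities are $\lesssim1$.

On $\Omega$, $\log\varphi$ is a quadratic polynomial with coefficients $\lesssim1$. These coefficients change by $\lesssim n^{-1/2}$ under the perturbation in (c). The Gaussian conditioning formula gives (d) for the component. Integrating over $\Theta$ proves (a)–(d).

For (e), take a component in $\Omega$. Let $V$ be its conditional covariance of $(\Xi_2,\Xi_3)$ given $\Xi_1$, and let $V_0$ be the block-diagonal part of $V$. Let $z$ be the deviation of $(\xi_2,\xi_3)$ from the conditional mean. Then

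$$\frac{\varphi}{\sqrt{\varphi_{12}\varphi_{13}}}\lesssim\exp\left[-\tfrac12z^\top\{V^{-1}-(2V_0)^{-1}\}z\right].$$

The matrix $2V_0-V$ is $V$ with its off-diagonal blocks negated, so it has the same eigenvalues as $V$. Hence $2V_0\succeq(1+L^{-C})V$, and the matrix in braces has eigenvalues $\gtrsim1$. The conditional mean is $\lesssim1$ on $\mathcal C_1$.

Consequently, outside a ball of radius $\lesssim1$, the displayed ratio is at most $L^C\exp\{-L^{-C}|(\xi_2,\xi_3)|^2\}$. By Cauchy–Schwarz over $\Theta$, the same bound holds for $f/\sqrt{f_{12}f_{13}}$. Integration proves (e). ∎

Choose $r_2$ as in (e). Then choose $J_0\ge1/\rho$, where $\rho$ is valid in (b) within distance one of $\mathcal C$. A function that is holomorphic and bounded by $D$ on the polydisc of radius $\rho$ about a cell center has Taylor error $O(2^{-k}D)$ on the cell. Note that $2^{-k}$ is smaller than any power of $n$.

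### B.3 Accuracy of the fitted kernel

Analyticity gives nearly parametric density estimation, a familiar property of Gaussian mixtures (Ghosal & van der Vaart, 2001). We need a weighted pointwise version. Define

$$a=(f_{12}+\lambda/\alpha)^{1/2},\qquad b=(f_{13}+\lambda)^{1/2},\qquad\kappa=f/(ab).$$

**Lemma 4.** *With high probability, uniformly on $\mathcal C$ and over $\alpha\in[1/n,1]$, we have $a\lesssim\widehat a\lesssim a$, $b\lesssim\widehat b\lesssim b$, and*

$$|\widehat a-a|+|\widehat b-b|\lesssim n^{-1/2},\qquad|\widetilde\kappa-\kappa|\lesssim n^{-1/2}+\sqrt\lambda/a.\tag{7}$$

*Proof.* We first show that each $\pi\in\{f,f_{12},f_{13}\}$ satisfies

$$|\widehat\pi-\pi|\lesssim n^{-1/2}\pi+\sqrt{\lambda\pi}.\tag{8}$$

For Gaussian fits, the parameter error is $\lesssim n^{-1/2}$ with high probability. Then (8) follows as in Lemma 3(c).

For projection estimators, let $\pi'$ be the corresponding density in the estimated coordinates. It varies by a factor of at most three on each cell $I$. Each orthonormal coefficient on $I$ has variance $O(\sup_I\pi'/n)$. There are $\lesssim1$ basis functions, each bounded by $\lesssim1$, and the approximation error is $\lesssim2^{-k}\sup_I\pi'$. Chebyshev's inequality and a union bound give $|\widehat\pi-\pi'|\lesssim\sqrt{\pi'/n}$. Lemma 3(c) then yields (8).

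By (8), $|\widehat a-a|\lesssim n^{-1/2}a+\sqrt\lambda$, and likewise for $b$. All four weights are at least $\sqrt\lambda$, and $a,b\lesssim1$. This proves the claims about the weights. Since $f\lesssim ab$ and $f\lesssim b^2$,

$$\left|\frac{\widehat f}{\widehat a\widehat b}-\kappa\right|\lesssim\frac{\sqrt{\lambda f}}{ab}+\frac f{ab}\left(\frac1{\sqrt n}+\frac{\sqrt\lambda}a+\frac{\sqrt\lambda}b\right)\lesssim\frac1{\sqrt n}+\frac{\sqrt\lambda}a.$$

By Lemma 3(b), $\kappa$ is holomorphic and $\lesssim1$ on the polydiscs, and $a$ varies by a bounded factor on each cell. Chebyshev interpolation has norm $\lesssim1$ in the supremum norm. It therefore preserves the last bound, up to an error $\lesssim2^{-k}$. ∎

## C Proof of the Main Estimation Theorem

We condition on part 3 and the event of Lemma 4. We first transfer the source condition to the fitted operator. We then bound the effect of evaluating test functions at the estimated instrument, and combine the errors.

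Put $\widehat H=\widehat K^*\widehat K$. Spectral calculus gives

$$\|\widehat M\|\le k/\sqrt\alpha,\qquad\Phi:=I-\widehat M\widehat K=\alpha^k(\widehat H+\alpha)^{-k}.\tag{9}$$

We use two operator inequalities for $0<\nu\le1$. The Löwner–Heinz inequality states that $0\le H_1\le H_2$ implies $H_1^\nu\le H_2^\nu$. Hansen (1980) shows that $GH^\nu G\le(GHG)^\nu$ whenever $H\ge0$ and $0\le G\le I$.

The next lemma is of a standard type (Plato & Vainikko, 1990).

**Lemma 5.** *Let $\|K'\|\le1$, $H=K'^*K'$, $\tau=\|\widehat K-K'\|$ and $k\ge\nu$. If $\nu\le1$, then $\|\Phi H^{\nu/2}\|\le2(\alpha^{\nu/2}+\tau^\nu)$. If $\nu>1$ and $\tau\le1$, then $\|\Phi H^{\nu/2}\|\le\alpha^{\nu/2}+C_\nu\tau$.*

*Proof.* We have $\|\Phi\|\le1$ and $\|\Phi\widehat H^{\nu/2}\|\le\alpha^{\nu/2}$. For $\nu\le1$, the inequality $H\le2(\widehat H+\tau^2)$ gives $H^\nu\le2(\widehat H^\nu+\tau^{2\nu})$. This proves the first claim.

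For $1/2<c<1$,

$$H^c-\widehat H^c=\frac{\sin\pi c}\pi\int_0^\infty t^c(\widehat H+t)^{-1}(H-\widehat H)(H+t)^{-1}dt.$$

Substitute $H-\widehat H=(K'-\widehat K)^*K'+\widehat K^*(K'-\widehat K)$. The integrand has norm at most $\tau t^c\min(t^{-3/2},3t^{-2})$, which is integrable. Hence $\|H^c-\widehat H^c\|\le C_c\tau$, and this also holds for $c=1$. Every $\nu/2>1/2$ is an integer multiple of some $c\in(1/2,1]$. Telescoping proves the second claim. ∎

Write $h_0(X)=h_*(\Xi_{12})$ and $g=h_*a\mathbf 1_{\mathcal C_{12}}$. Define $y\in L_2(\mathcal C_{13})$ by

$$\langle y,u\rangle=E\{\mathbf 1_\Omega Y\,(u/b)(\Xi_{13})\}.$$

**Lemma 6.** *We have $\|y-\widehat Kg\|\lesssim n^{-1/2}$ and $\|\Phi g\|\lesssim\alpha^{\nu/2}+(n\alpha)^{-1/2}$.*

*Proof.* The norm of an operator of the form (4) is at most the supremum over $\xi_1$ of the $L_2(d\xi_2\,d\xi_3)$ norm of its kernel. Let $K$ have kernel $\kappa\mathbf 1_{\mathcal C}$.

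*Moment equation.* Since $E(u_0\mid Z)=0$,

$$\langle y,u\rangle=\int h_*\frac{fu}b\,d\xi-E\{\mathbf 1_{\Omega^c}u_0\,(u/b)(\Xi_{13})\}.$$

The last term vanishes in the Gaussian case. Otherwise it is $\lesssim n^{-3}\|u\|$, because $b\ge n^{-1/2}$.

The part of the integral with $\xi_2\in\mathcal C_2$ is $\langle Kg,u\rangle$. The remainder is at most $Rn^{-2}\|u\|$, by Lemma 3(e) and $\|\sqrt{f_{12}}\|\le1$. Finally, (7) gives $a|\widetilde\kappa-\kappa|\lesssim n^{-1/2}$, so $\|(\widehat K-K)g\|\lesssim n^{-1/2}$. This proves the first claim.

*Source condition.* Let $\bar f=f+f^t$, and let $\bar K$ have kernel $\bar f/\sqrt{\bar f_{12}\bar f_{13}}$. Multiplication by the square roots of the marginals makes $\bar K$ unitarily equivalent to $T_0$. With $\bar H=\bar K^*\bar K$, we therefore have $\|\bar K\|\le1$ and

$$\bar g:=h_*\sqrt{\bar f_{12}}=\bar H^{\nu/2}w,\qquad\|w\|\le L.$$

Let $G$ be multiplication by $\mathbf 1_{\mathcal C_1}(\xi_1)\sqrt{\bar f_{12}}/a$. Since $f_{12}^t\le\lambda$, we have $0\le G\le I$. On $\mathcal C_{12}$,

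$$|g-G\bar g|=|h_*|(a^2-\bar f_{12})/a\le R\sqrt{\lambda/\alpha}.$$

Outside $\mathcal C_{12}$, we have $|G\bar g|\le R\sqrt{\bar f_{12}}$. Thus (6) gives $\|g-G\bar g\|\lesssim(n\alpha)^{-1/2}$.

Put $K'=\bar KG$. For $\xi_1\in\mathcal C_1$, its kernel is $(f+f^t)/(a\sqrt{\bar f_{13}})$. We compare it with $\kappa\mathbf 1_{\mathcal C}$ in three pieces.

- The $f^t$ term vanishes in the Gaussian case. Otherwise its square is $\lesssim f^t/a^2\le nf^t$, whose integral over $(\xi_2,\xi_3)$ is $\lesssim n^{-3}$.
- Outside $\mathcal C$, the $f$ term contributes at most $n^{-2}$, by Lemma 3(e).
- Inside $\mathcal C$, we have $f_{13}\le\bar f_{13}\le b^2$. The $f$ term therefore differs from $\kappa$ by at most $(f/f_{13})\sqrt\lambda/a\lesssim\sqrt\lambda/a$.

Combining these bounds with (7) gives $\|\widehat K-K'\|\lesssim n^{-1/2}$ in the Gaussian case. In the general case it gives $\|\widehat K-K'\|\lesssim\sqrt\alpha$, since $a^2\ge\lambda/\alpha$.

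In both cases, $G\bar H^\nu G\le(K'^*K')^\nu$. In the general case this is Hansen's inequality, because $\nu\le1$. In the Gaussian case it is an equality, because $G=\mathbf 1_{\mathcal C_1}$ is a projection that commutes with $\bar H$. Lemma 5 and $\alpha\ge1/n$ now yield

$$\|\Phi G\bar g\|\le L\,\|\Phi(K'^*K')^{\nu/2}\|\lesssim\alpha^{\nu/2}+n^{-1/2}.\qquad∎$$

The following lemma replaces both the operator-continuity and the approximate-validity assumptions.

**Lemma 7 (Estimated instruments).** *For $\phi\in\mathcal W_J$ and $u=\widehat M^*\phi$,*

$$E\,\mathbf 1_\Omega\left|(u/b)(\widehat\Xi_{13})-(u/b)(\Xi_{13})\right|\lesssim J(N\alpha)^{-1/2}\|\phi\|.$$

*Proof.* Let $\|u\|_{BV}$ be the $L_1$ norm of $u$ plus the total variation of its distributional gradient. We first show that

$$\|u\|_{BV}\lesssim J\alpha^{-1/2}\|\phi\|.\tag{10}$$

Use orthonormal piecewise-polynomial bases in $\xi_2$ and $\xi_3$. At each $\xi_1$, the operator $\widehat K$ is a matrix of size $\lesssim1$, whose entries are polynomial on each cell. By Cramer's rule, the entries of $\widehat M$ are rational functions of $\xi_1$, with degree $\lesssim1$ and no real poles. The bound in (9) holds at each $\xi_1$.

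Write $u=\sum_iu_i(\xi_1)\psi_i(\xi_3)$. There are $\lesssim1$ terms, and $\|\psi_i\|_{BV}\lesssim1$. On a refined cell $I\subset\mathcal C_1$, the comparison of sup and $L_2$ norms for polynomials gives

$$\sup_I|u_i|\le k\alpha^{-1/2}\sup_{\xi_1\in I}\|\phi(\xi_1,\cdot)\|\lesssim\alpha^{-1/2}J^{m/2}\|\phi\mathbf 1_I\|.$$

On any axis-parallel segment in $I$, the rational function $u_i$ has $\lesssim1$ intervals of monotonicity. Its variation there, including the jumps at the boundary, is $\lesssim\sup_I|u_i|$. Integrating over the other coordinates gives $\|u_i\mathbf 1_I\|_{BV}\lesssim J^{1-m}\sup_I|u_i|$. There are $\lesssim J^m$ cells, so Cauchy–Schwarz proves (10). For $m=0$ the $u_i$ are constants, and (10) is immediate.

Now let $u$ be smooth and supported within distance one of $\mathcal C_{13}$. Lemma 3(b) and Cauchy's estimate give $|\nabla b|\lesssim b$. Put $A_t=A_{13}+t(\widehat A_{13}-A_{13})$. By Lemma 1 and Lemma 3(c,d), the expectation in the statement is at most

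$$\|\widehat A-A\|\int_0^1E\left\{\mathbf 1_\Omega|X|\,|\nabla(u/b)|(A_t^\top X)\right\}dt\lesssim N^{-1/2}\int(|u|+|\nabla u|)\frac{f_{13}}b.$$

Since $f_{13}/b\lesssim1$, this is $\lesssim N^{-1/2}\|u\|_{BV}$. Mollification converges in $L_1$ and does not increase the $BV$ norm. The densities involved are bounded, so the inequality extends to $u=\widehat M^*\phi$. Applying (10) completes the proof. ∎

**Proof of Theorem 1.** Lemma 2 gives support recovery. We first bound the error for a fixed grid point $\alpha$.

*Variance.* We have $\dim\mathcal W_J\lesssim J^m$. On $\Omega$, the density of $\widehat\Xi_{13}$ is $\lesssim\widehat b^2$ throughout $\mathcal C_{13}$. By (9), each coefficient in (5) has variance $\lesssim1/(n\alpha)$. With probability at least $1-1/L$, therefore,

$$\|\widehat g-E\widehat g\|^2\lesssim J^m/(n\alpha).$$

There are $O(\log n)$ grid points, so this holds for all of them with high probability.

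*Bias.* Let $\Pi$ project onto the piecewise polynomials in $\xi_1$ alone. Since $\widehat My$ is already piecewise polynomial in $\xi_2$, its projection onto $\mathcal W_J$ is $\Pi\widehat My$.

Take $\phi\in\mathcal W_J$ and $u=\widehat M^*\phi$. Replacing $\widehat b$ by $b$ changes $\langle E\widehat g,\phi\rangle$ by

$$\lesssim\int|u|\,|\widehat b-b|\,f_{13}/b^2\lesssim(n\alpha)^{-1/2}\|\phi\|.$$

Together with Lemma 7, this gives $\|E\widehat g-\Pi\widehat My\|\lesssim(n\alpha)^{-1/2}+J(N\alpha)^{-1/2}$. Moreover,

$$\Pi\widehat My-g=\Pi\widehat M(y-\widehat Kg)-\Pi\Phi g-(I-\Pi)g.$$

Lemma 6 and (9) bound the first two terms. By Cauchy's estimates for $a$, the function $g$ has $\gamma$-Hölder norm $\lesssim1$ on $\mathcal C_{12}$. The third term is therefore $\lesssim J^{-\gamma}$, and it vanishes if $m=0$. Altogether, $\|\widehat g-g\|\lesssim e_\alpha+\alpha^{\nu/2}$.

*Return to the response.* Clipping cannot increase the error. On $\Omega$, the density of $\widehat\Xi_{12}$ is $\lesssim\widehat a^2$ throughout $\mathcal C_{12}$. By (6) and (7),

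$$E\{\widehat h_\alpha(X)-h_*(\widehat\Xi_{12})\}^2\lesssim\int_{\mathcal C_{12}}(\widehat g-\widehat ah_*)^2+n^{-4}\lesssim\|\widehat g-g\|^2+n^{-1}.$$

If $m=0$, then $\widehat\Xi_{12}=\Xi_{12}$. Otherwise,

$$\|h_*(\widehat\Xi_{12})-h_*(\Xi_{12})\|_2\lesssim N^{-(\gamma\wedge1)/2}\le J^{-\gamma}+JN^{-1/2}.$$

Hence, simultaneously over the grid,

$$\|\widehat h_\alpha-h_0\|_2\lesssim e_\alpha+\alpha^{\nu/2}.\tag{11}$$

*Selection of $\alpha$.* Write $\varepsilon=\varepsilon_{n,N}$ and $\alpha^\circ=\varepsilon^{2/\nu}$. For $m\ge1$ we have $\varepsilon^2\ge n^{-\theta(m)}\vee N^{-\theta(2)}$, because $N\ge n$. Taking $J=\lceil\varepsilon^{-1/\gamma}\rceil$ shows that $e_{\alpha^\circ}=O(\varepsilon)$. For $m=0$ this is immediate.

Let $\alpha_*$ be the largest grid point with $\alpha^{\nu/2}\le e_\alpha$. For large $n$, it exists and is below one. The function $e_\alpha$ is decreasing, and $e_\alpha\le\sqrt2\,e_{2\alpha}$. If $2\alpha_*\ge\alpha^\circ$, then $e_{2\alpha_*}\le e_{\alpha^\circ}$. Otherwise $e_{2\alpha_*}<(2\alpha_*)^{\nu/2}<\varepsilon$. In both cases, $e_{\alpha_*}=O(\varepsilon)$.

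For any nonzero $\psi$ with $|\psi|\le2R$,

$$E\{(\mathbb P_5\psi^2)^{1/2}-\|\psi\|_2\}^2\le\operatorname{Var}(\mathbb P_5\psi^2)/\|\psi\|_2^2=O(1/n).$$

With high probability, all empirical distances in Algorithm 1 are thus within $\lesssim n^{-1/2}\le e_\alpha$ of their population values. By (11), $\alpha_*$ passes the test when $C_0$ is large, and this choice of $C_0$ does not depend on $\beta$. Therefore $\widehat\alpha\ge\alpha_*$ and $\|\widehat h-\widehat h_{\alpha_*}\|_2\lesssim e_{\alpha_*}$. Applying (11) at $\alpha_*$ finishes the proof. ∎

## D Proof of the Lower Bound

In this appendix, constants may depend on all fixed parameters. We use two testing bounds from Tsybakov (2009, Chapter 2). Two laws with Kullback–Leibler divergence at most $D$ cannot be tested with total error below $e^{-D}/2$. If all neighbors in a hypercube $\{0,1\}^M$ satisfy this bound, every estimator has maximal expected Hamming error at least $Me^{-D}/4$ (Assouad's lemma).

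### D.1 A family of Gaussian designs

Take a fixed $p\times q$ matrix whose $q\times q$ row minors are all nonzero. Multiply its rows in $S_0$ by $L^{-1/4}$, and right-multiply by the inverse square root of the Gram matrix. Since $p-s>q$, the last transformation and its inverse are bounded. The resulting $\Lambda$ has three properties:

- $\Lambda^\top\Lambda=I$.
- Every $q\times q$ row submatrix has smallest singular value at least $cL^{-1/4}$.
- $\Lambda_{S_0}$ has $\min(s,q)$ nonzero singular values, all of order $L^{-1/4}$.

Let $U$ and $\epsilon$ be standard Gaussian. Assumptions 1 and 2 then hold, and this subsection applies to any $\Lambda$ with these properties.

We must construct laws that satisfy the full restriction $E(u_0\mid\epsilon)=0$. Reflecting the factor achieves this.

**Lemma 8.** *Suppose that $|h|,|\mu|\le R/6$ and $T\mu=Th$. There is a model (1) with $h_0=h$, $Y\in\{-R,R\}$ and $E(Y\mid X)=\mu(X)$.*

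*Proof.* Let $X'=\epsilon-\Lambda U$. Given $\epsilon$, the vectors $X$ and $X'$ have the same law. Also $P_\perp X'=Z$, while $\Lambda^\top X$ and $\Lambda^\top X'$ are independent $N(0,2I)$ vectors, independent of $Z$. Hence $E\{\psi(X')\mid X\}=T\psi$ for every $\psi$. Set

$$E(Y\mid U,\epsilon)=\mu(X)-\mu(X')+h(X').$$

Then $E(Y\mid\epsilon)=E\{h(X)\mid\epsilon\}$ and $E(Y\mid X)=\mu(X)$. ∎

For two such outcomes, the conditional divergence is at most $C\{\mu(X)-\mu'(X)\}^2$.

**Source condition.** The proof of Lemma 8 shows that $T_0^*T_0h=E\{h(X'_{S_0})\mid X_{S_0}\}$. Let $v_j$ be orthonormal eigenvectors of $\Lambda_{S_0}\Lambda_{S_0}^\top$, with eigenvalues $\varsigma_j^2=O(1/\log n)$ and $\varsigma_1>0$. The pairs $(v_j^\top X,v_j^\top X')$ are independent, with variances $1+\varsigma_j^2$ and correlations $\varrho_j=(1-\varsigma_j^2)/(1+\varsigma_j^2)$. By Mehler's formula, $T_0^*T_0$ multiplies the product Hermite polynomial of degrees $(i_j)$ by $\prod_j\varrho_j^{i_j}$.

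Let $\omega=\sum_jt_jv_j$, and let $\chi$ be a function of $\Xi_1$. The squared moduli of the Hermite coefficients of $\exp(\mathrm it_jv_j^\top X)$ are Poisson probabilities with mean $t_j^2(1+\varsigma_j^2)$. Since $\varrho_j=1$ in the exogenous directions,

$$\begin{aligned}\|(T_0^*T_0)^{-\beta/2}(\chi e^{\mathrm i\omega^\top x})\|_2^2&=\|\chi\|_2^2\exp\Big\{\sum_jt_j^2(1+\varsigma_j^2)(\varrho_j^{-\beta}-1)\Big\}\\&\le\|\chi\|_2^2\exp\{(2\beta+C/\log n)|\Lambda^\top\omega|^2\}.\end{aligned}$$

Put $\sigma=\exp(-|\Lambda^\top\omega|^2)$. If $\sigma\ge1/n$, the function $h=\chi\cos(\omega^\top x)$ satisfies

$$Th=\sigma\chi\cos(\omega^\top Z),\qquad\|(T_0^*T_0)^{-\beta/2}h\|_2\le C\sigma^{-\beta}\|\chi\|_2.\tag{12}$$

Every $\sigma\in[1/n,1]$ is obtained from some $\omega=tv_1$ with $0\le t\le C\log n$.

**Separation.** Let $h_b(x)=c_1\sum_{j\in S_0}\cos x_j$, with $c_1>0$ small. By (12), it satisfies (2) with bounded $\|w_0\|_2$.

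Take $S\ne S_0$ with $|S|\le s$. Choose $j\in S_0\setminus S$ and $q$ further indices outside $S$. These indices support a unit vector $\zeta\in\ker\Lambda^\top$ with $|\zeta_j|\ge cL^{-1/4}$. Since $\operatorname{Cov}(X,\zeta^\top X)=\zeta$, the standard normal variable $\zeta^\top Z$ is independent of $X_S$.

The function $v(z)=\{\cos(\zeta^\top z)-e^{-1/2}\}/2$ belongs to $\mathcal V$, and $v(Z)$ is orthogonal to every function of $X_S$. Furthermore,

$$E\{h_b(X)v(Z)\}=\frac{c_1}2\sum_{i\in S_0}e^{-(\Sigma_{ii}+1)/2}(\cosh\zeta_i-1)\ge cL^{-1/2}.$$

Thus Assumption 4 holds whenever $\|h_0-h_b\|_\infty=o(L^{-1/2})$. This covers every response constructed below.

### D.2 The labeled-sample term

Put $\varepsilon=n^{-\theta(m)/2}$, $\sigma=\varepsilon^{1/\beta}$ and $J=\lceil\varepsilon^{-1/\gamma}\rceil$. Choose $\omega=tv_1$ to give this $\sigma$. Divide $[0,1]^m$ into $J^m$ equal cubes, and let $\chi_i(\Xi_1)$ be rescaled copies of a fixed smooth bump supported in these cubes. For $m=0$, use the single function $\chi_1=1$. For $\vartheta\in\{0,1\}^{J^m}$, define

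$$h_\vartheta=h_b+c_2\varepsilon\sum_i\vartheta_i\chi_i\cos(\omega^\top x).$$

The perturbation has Hölder norm at most $Cc_2\varepsilon(J+t)^\gamma=O(c_2)$. By (12), it satisfies (2) with $\|w_0\|_2=O(\varepsilon\sigma^{-\beta})=O(1)$. For small $c_2$, Lemma 8 with $\mu=Th_\vartheta$ therefore gives a law in $\mathcal P_n^G$.

All these laws have the same treatment distribution. Neighbors have divergence at most $Cn\varepsilon^2\sigma^2J^{-m}\le C$. Also, $\|h_\vartheta-h_{\vartheta'}\|_2^2$ is at least $c\varepsilon^2J^{-m}$ times the Hamming distance.

Project any estimator onto the nearest $h_\vartheta$. By Assouad's lemma, its expected Hamming error is at least $cJ^m$ at some vertex. This error never exceeds $J^m$, so it is at least $cJ^m/2$ with probability at least $c/2$. The triangle inequality gives the lower bound $cn^{-\theta(m)}$.

### D.3 The estimated-instrument term

Let $m=1$. We may assume that $N\le n^2$, since otherwise $N^{-\theta(2)}\le n^{-\theta(1)}$. Put

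$$\eta=N^{-1/2},\qquad\varepsilon=N^{-\theta(2)/2},\qquad J=\varepsilon^{-1/\gamma},\qquad\sigma=\varepsilon^{1/\beta}.$$

Then $J\eta=\varepsilon\sigma$ and $\sigma\ge1/n$.

Let $e$ be a unit vector spanning $\mathcal E$, and let $l$ be the first column of $\Lambda$. Form $\Lambda'$ by replacing $l$ with $l'=l\cos\eta+e\sin\eta$. It also has the three properties in Appendix D.1. Denote its conditional operator by $T'$.

Choose $t$ so that $\omega=Je+tv_1$ satisfies $\exp(-|\Lambda^\top\omega|^2)=\sigma$. Set $\psi=P_\perp\omega$ and $\delta=l'^\top\psi=J\sin\eta$. For $w\in\{l,l'\}$, define

$$\mu_w(x)=c_2\sin\{(\psi-\delta w)^\top x\}\sin(w^\top x).$$

Since $\delta\le1$, we have $|\mu_l(x)-\mu_{l'}(x)|\le C\eta|x|$.

Under $\Lambda'$, the vector $\psi-\delta l'$ is orthogonal to the loading space. The first factor of $\mu_{l'}$ is thus a function of the instrument. The second factor is independent of the instrument and has mean zero. Hence $T'\mu_{l'}=0$.

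Under $\Lambda$, the variable $V=l^\top X\sim N(0,2)$ is independent of $Z$. Therefore

$$T\mu_l=-c_2\cos(\omega^\top Z)\,E\{\sin(\delta V)\sin V\}=-c_2\exp(-1-\delta^2)\sinh(2\delta)\cos(\omega^\top Z).$$

By (12), $T\mu_l=Th_1$ for

$$h_1(x)=-c_2\sigma^{-1}\exp(-1-\delta^2)\sinh(2\delta)\cos(\omega^\top x).$$

The amplitude of $h_1$ is of order $c_2J\eta/\sigma=c_2\varepsilon$. Hence $h_1$ has Hölder norm $O(c_2)$ and satisfies (2) with bounded $\|w_0\|_2$. Lemma 8 now gives two laws in $\mathcal P_n^G$:

| Loadings | Response $h_0$ | $E(Y\mid X)$ |
|---|---|---|
| $\Lambda'$ | $h_b$ | $h_b+\mu_{l'}$ |
| $\Lambda$ | $h_b+h_1$ | $h_b+\mu_l$ |

Their treatment covariances differ by $O(\eta)$, and their regression functions differ by $O(\eta)$ in $L_2$. The divergence between the two samples is thus at most $C(N+n)\eta^2=O(1)$.

Both treatment densities are bounded below on $[0,1]^p$. The responses are at distance at least $c\varepsilon$ in $L_2([0,1]^p)$, because $|\omega|\to\infty$. The two-point testing bound gives the lower bound $cN^{-\theta(2)}$. Together with Appendix D.2, this proves Theorem 2. ∎
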